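# Long-Run Counterfactuals of Hybrid Dynamical Systems: Decoupling by Separated Lyapunov Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual query about a hybrid system compares worlds that start from one random state and obey different jump rules. We study how much of this coupling survives at long horizons. We assume that the initial state has a density, that each world's period map is a local diffeomorphism away from log-integrable singularities, and that each world converges exponentially to a typical orbit of an ergodic equilibrium. To every positive Lyapunov exponent we attach an explicit interval, its band. The band is a single point for the top exponent, and for every exponent when equilibrium is reached in finite time. We prove that, in Cesàro mean, worlds with disjoint bands can remain dependent only through their zero-entropy parts. When bands overlap, we bound the additional covariance. The result holds in any dimension and needs no uniform hyperbolicity, mixing rate, or commutation. If the bands are disjoint and the zero-entropy parts are trivial, the long-run probabilities of causation are functions of two single-world frequencies. A counterexample shows that bands cannot be replaced by the exponents themselves. We verify all hypotheses for an arbitrarily weak intervention in a stylized fishery with any number of stocks.

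## 1 Introduction

Threshold policies are usually meant to stay in force. A catch limit or dosing rule acts season after season, and the question asked later is often one of attribution: would this year's outcome have occurred without the policy?

Zane et al. (2025) made such questions precise for hybrid dynamical systems. They model a triggered intervention as a change in the system's constraints, run both worlds from the same random inputs, and read the probabilities of causation from the joint law. Their analysis covers finite horizons. They leave open both the equilibrium regime and the identification of particular estimands without identification of the whole system.

These two problems meet in the long-run joint law of the worlds. Each world has its own invariant measure, but the twin system starts on the diagonal, which is typically null for the product measure. Mixing of the separate worlds therefore does not settle the matter. Sensitivity to initial conditions suggests that chaotic worlds should become independent. Yet proposition 1 gives two chaotic worlds, with no positive Lyapunov exponent in common, whose correlation persists forever.

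Our approach asks which digits of the initial state an outcome depends on. We split every outcome into orthogonal components, one for each positive exponent and one of zero entropy. At time $n$, the component for the exponent $\chi$ depends on the initial state at resolution about $e^{-n\chi}$, up to a widening caused by transients. Components at different resolutions are uncorrelated, whichever worlds they come from.

Under assumption 1 below, we contribute:

1. A decomposition of outcomes by Lyapunov exponent, with upper and lower bounds on the resolution of each component (theorem 2).
2. A decoupling theorem for finitely many worlds with disjoint bands, and a covariance bound for two worlds with overlapping bands (theorem 1).
3. Point identification of the long-run probabilities of causation when the bands are disjoint and the equilibria have no zero-entropy factor (corollary 1), with a fully verified case study.

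## 2 Related Work

**In Causality.** Causal accounts of long-run dynamics treat fixed points (Mooij et al., 2013), asymptotic trajectories (Rubenstein et al., 2018), and the distinction between transient and lasting effects (Steele et al., 2026). Aalaila et al. (2025) show numerically that chaos makes estimated counterfactual trajectories unreliable. We study the cross-world law, which can be simple even when trajectories are unpredictable.

Experiments generally only bound the probabilities of causation. The usual route to a point value assumes monotonicity (Pearl, 1999; Tian & Pearl, 2000), as in climate event attribution (Hannart et al., 2016). Under our hypotheses monotonicity fails, and the dynamics select a different value.

**In Ergodic Theory.** The behavior of several maps started at one point is the subject of joint ergodicity. Berend & Bergelson (1986) give an abstract characterization, and Berend (1985) treats group endomorphisms. The closest results are those of Bergelson & Son (2022, 2023), who prove joint ergodicity for classes of piecewise monotone interval maps with distinct entropies. Their modes of convergence are stronger than ours. We know of no earlier criterion for nonlinear maps in arbitrary dimension whose exponents may interlace. The idea of separating dynamics by scale also appears in Host (1995) and Hochman & Shmerkin (2015).

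Our tools come from smooth ergodic theory. The singularity condition is of the kind used by Katok & Strelcyn (1986). The factors in definition 2 describe functions constant along the strong unstable leaves of Ledrappier & Young (1985). We adapt a partition and a volume estimate from Mañé (1981), and a covering argument from Ruelle (1978). Entropy at exponentially fine resolution was studied by Thieullen (1991) and Ben Ovadia & Rodriguez Hertz (2024). The new step is to characterize these factors by their resolution in the initial state, which makes different worlds comparable.

## 3 Hybrid Systems at Equilibrium

Fix the parameters of an autonomous or periodically forced hybrid system whose solutions exist for all time. Observe it once per period. Coordinates with a fixed value at every observation, such as a clock, are dropped, and discrete modes are placed in disjoint regions. The observed state is then
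$$X_n=T^n\xi ,$$
where $T$ is a Borel map of a Borel set $\mathcal S\subset\mathbb R^d$, assumed bounded. An intervention changes $T$. All worlds share the random initial state $\xi$.

**Definition 1 (Regularity Radius).** Let $r(x)$ be the supremum of those $r\le 1/2$ for which $T$ is defined and $C^2$ on the ball $B(x,r)$, with $\|DT\|$, $\|(DT)^{-1}\|$ and $\|D^2T\|$ at most $1/r$ there. If there is no such $r>0$, set $r(x)=0$.

The radius vanishes at discontinuities and where derivatives blow up, as they may at grazing contact with a guard.

For a $T$-invariant probability $\mu$, write $\hat\mu$ for the stationary law on two-sided orbits $\omega=(x_k)_{k\in\mathbb Z}$ with $x_0\sim\mu$. Write $\sigma$ for the shift.

**Assumption 1.** The world satisfies the following.

- (A1) $\xi$ has a density, and $r>0$ Lebesgue-almost everywhere on $\mathcal S$.
- (A2) $T$ has an ergodic invariant probability $\mu$, its *equilibrium*, with $\int|\log r|\,d\mu<\infty$.
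- (A3) For some $c\in(0,\infty]$, there is a random orbit $\omega=(x_k)$, defined jointly with $\xi$, whose law is absolutely continuous with respect to $\hat\mu$ and which satisfies $\limsup_n \frac1n\log|X_n-x_n|\le -c$ almost surely.

The equilibrium may be singular and may have zero exponents. The map need not be invertible.

**Example 1 (Equilibria with a Density).** Given (A1) and (A2), suppose $\mu$ has a density and $X_n$ almost surely enters the set where that density is positive. Let $\omega$ agree with $X_n$ from the entry time onward, and draw its past from the conditional law under $\hat\mu$. Then (A3) holds with $c=\infty$.

**Example 2 (Attractors).** Condition (A3) holds in the basin of an exponentially stable periodic orbit of $T$. It also holds in the basin of a smooth uniformly hyperbolic attractor with its Sinai–Ruelle–Bowen measure. In that case, project along stable leaves onto a randomly chosen unstable plaque and use absolute continuity of the stable foliation.

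By (A2), $\mu$ has $d$ finite Lyapunov exponents, counted with multiplicity. Let $\chi^*$ be the larger of zero and the top exponent. The *Pinsker factor* $\Pi$ is the largest invariant $\sigma$-algebra of zero entropy. It contains, for instance, the phase of a cycle. When $\Pi$ is trivial, the equilibrium has the *K-property*.

For $s\ge0$, let $Q_s(x)$ be the dyadic cube containing $x$ whose side lies in $(e^{-s}/2,e^{-s}]$. The grid is translated as described in appendix A.2.

**Definition 2 (Lyapunov Factors).** For $\gamma>0$, let $\mathcal P_n^\gamma$ be the $\sigma$-algebra generated by the cubes $Q_{\gamma(n-k)}(x_k)$, $k\le n$. Modulo $\hat\mu$-null sets, put
$$\mathcal B_\gamma=\bigcap_{n\in\mathbb Z}\mathcal P_n^\gamma .$$

Thus $\mathcal B_\gamma$ is what can be learned from the remote past when the state $k$ steps back is measured to precision $e^{-\gamma k}$.

**Lemma 1.** *Under assumption 1, the factors $\mathcal B_\gamma$ are shift-invariant and increase with $\gamma$. They are constant on each of the intervals obtained by removing the exponents from $(0,\infty)$. They equal $\Pi$ on the lowest interval and the full $\sigma$-algebra on the highest.*

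**Definition 3 (Components and Bands).** For a bounded function $f$ of the orbit and each distinct positive exponent $\chi$, set
$$f_0=\mathbb E_{\hat\mu}[f\mid\Pi],\qquad f_\chi=\mathbb E_{\hat\mu}[f\mid\mathcal B_{\chi+}]-\mathbb E_{\hat\mu}[f\mid\mathcal B_{\chi-}],$$
where $\mathcal B_{\chi\pm}$ are the factors just above and below $\chi$. Then $f=f_0+\sum_\chi f_\chi$ is an orthogonal decomposition. The *band* of $\chi$ is
$$I_\chi=\Big[\chi,\ \chi\,\frac{\chi^*+c}{\chi+c}\Big],$$
read as $\{\chi\}$ when $c=\infty$. The band is *active* for $f$ if $f_\chi\ne0$.

Every band lies in $[\chi,\chi^*]$, so the top band is always a point. We treat a function of the state as the orbit function $f(x_0)$.

## 4 Long-Run Decoupling of Parallel Worlds

For bounded sequences, write $u_n\simeq v_n$ if $\frac1N\sum_{n<N}|u_n-v_n|\to0$. Equivalently, $u_n-v_n\to0$ outside a set of times of density zero.

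**Theorem 1 (Decoupling).** *Consider finitely many worlds $X^i_n=T_i^n\xi$, each satisfying assumption 1. Let $f^i$ be bounded, Borel and $\mu_i$-almost everywhere continuous. Put $Y^i_n=f^i(X^i_n)$ and $\bar Y^i_n=f^i_0(\sigma^n\omega^i)$.*

*(i) If active bands belonging to different worlds are disjoint, then*
$$\mathbb E\prod_iY^i_n\ \simeq\ \mathbb E\prod_i\bar Y^i_n .$$

*(ii) For two worlds, with no condition on the bands,*
$$\limsup_N\frac1N\sum_{n<N}\big|\mathbb E\,Y^0_nY^1_n-\mathbb E\,\bar Y^0_n\bar Y^1_n\big|\ \le\sum_{\chi,\chi':\ I^0_\chi\cap I^1_{\chi'}\ne\emptyset}\|f^0_\chi\|_{L^2(\hat\mu_0)}\,\|f^1_{\chi'}\|_{L^2(\hat\mu_1)} .$$

The bands and norms are computed separately in each world. The condition in (i) holds for all outcomes in each of these cases:

- The worlds are as in example 1, and no two share a positive exponent.
- Each world has at most one positive exponent, and these are distinct.
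- The top exponents are distinct, and each world has $\mathcal B_\gamma=\Pi$ for all $\gamma<\chi^*$.

### 4.1 Each Component Has Its Own Resolution

**Definition 4 (Slow and Fast Sequences).** Random variables $Z_n$ with values in a fixed finite set of reals are *$\alpha$-slow* if their conditional Shannon entropy satisfies
$$H\big(Z_0,\dots,Z_N\mid Q_{\alpha N}(\xi)\big)=o(N).$$
A uniformly bounded sequence $F_n$ is *$\alpha$-fast* if $\mathbb E F_nZ_n\simeq0$ for every $\alpha$-slow sequence $Z_n$.

These notions refer only to $\xi$, so they mean the same thing in every world.

**Theorem 2 (Resolution).** *Let a world satisfy assumption 1, and let $\alpha>0$.*

*(S) If $z$ is finite-valued and $\mathcal B_\alpha$-measurable, then $z(\sigma^n\omega)$ is $\gamma$-slow for every $\gamma>\alpha(\chi^*+c)/(\alpha+c)$. For $c=\infty$ this means $\gamma>\alpha$.*

*(F) If $\alpha$ is not an exponent, $f$ is bounded, and $\mathbb E_{\hat\mu}[f\mid\mathcal B_\alpha]=0$, then $f(\sigma^n\omega)$ is $\alpha$-fast.*

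Theorem 1 is deduced from this in appendix B, and theorem 2 is proved in appendix D. In outline, the initial cube and a coarse record of the orbit confine the state to a thin neighborhood of a strong unstable leaf. A function constant on those leaves adds almost no information about the next stretch of the record, which gives (S). For (F), a covering estimate and a volume estimate give matching bounds on the entropy of the record. This leaves no entropy for a slow sequence to predict.

### 4.2 Transients Can Couple Worlds with Different Exponents

**Proposition 1.** *There are two worlds in dimension three that satisfy assumption 1, have the K-property, and share no positive exponent, but for which the conclusion of theorem 1(i) fails.*

In the construction (appendix E.1), a decaying transient copies digits from one coordinate into another, where they are later read at a different rate. Some widening of the exponents is therefore necessary when $c<\infty$.

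## 5 Causal Estimands at Equilibrium

Let world 1 carry the intervention and world 0 omit it. Let $Y_n^i$ indicate that $X_n^i$ lies in a Borel set $O$ whose boundary is null for both equilibria. Suppose that $p_i=\mu_i(O)\in(0,1)$. With an exogenous choice of policy, the probabilities of necessity, sufficiency, and both are
$$\mathrm{PN}_n=\mathbb P(Y^0_n=0\mid Y^1_n=1),\qquad \mathrm{PS}_n=\mathbb P(Y^1_n=1\mid Y^0_n=0),$$
$$\mathrm{PNS}_n=\mathbb P(Y^1_n=1,\ Y^0_n=0).$$

**Corollary 1.** *Suppose both worlds satisfy assumption 1, and no active band of one meets an active band of the other.*

*(i) If both equilibria have the K-property, then*
$$\mathrm{PN}_n\simeq1-p_0,\qquad \mathrm{PS}_n\simeq p_1,\qquad \mathrm{PNS}_n\simeq p_1(1-p_0).$$
*Also $\mathbb P(Y^0_n=1,Y^1_n=0)\simeq p_0(1-p_1)>0$, so monotonicity fails.*

*(ii) If the Pinsker factors are disjoint, meaning that their only stationary coupling is the product (Furstenberg, 1967), then $\frac1N\sum_{n<N}\mathrm{PNS}_n\to p_1(1-p_0)$.*

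The difference from the monotone formula $1-p_0/p_1$ can be large. If a policy raises an event's frequency from $0.010$ to $0.011$, that formula gives a probability of necessity of about $0.09$. Under (i), the long-run value is $0.99$.

For random parameters $\theta$, the results apply conditionally. If the hypotheses of (i) hold given almost every $\theta$, dominated convergence gives $\mathrm{PNS}_n\simeq\mathbb E[p_1(\theta)(1-p_0(\theta))]$.

## 6 Case Study: A Weak Intervention in a Fishery

Consider a stylized fishery with surplus stocks $x\in\mathbb R^d_{\ge0}$ on $d$ grounds. During the year $\dot x=Mx$, where the off-diagonal entries of $M$ are nonnegative migration rates. At the annual census, one unit is harvested from a ground whenever its surplus is at least one, and this repeats until every surplus is below one.

The intervention is triggered when the post-harvest state lies in $D=\{x^{(1)}\ge q\}$. It adds fishing mortality $u$ on all grounds for the coming year. The period map on $[0,1)^d$ is
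$$T_ux=e^{-u\mathbb 1_D(x)}e^Mx \pmod 1 .$$

**Proposition 2.** *There is a constant $s_d>0$ with the following property. If $\|e^{-M}\|\le s_d$ and $\xi$ has a density, then each $T_u$, $0\le u\le1$, satisfies assumption 1 with $c=\infty$. Its equilibrium $\mu_u$ has the K-property, and $\mu_u\to\mu_0$ in total variation as $u\to0$. If also $\mu_0(D)>0$, then $T_u$ and $T_0$ share no exponent for all sufficiently small $u>0$.*

The proof is in appendix E.2. Corollary 1(i) thus applies however weak the intervention is. As $u\to0$, the equilibrium treatment effect on an event tends to zero, while the long-run probability of necessity remains exactly $1-p_0$. In this regime, a high probability of necessity reflects the rarity of the event and carries no information about the strength of the policy.

## 7 Limitations and Future Work

Our limits are in Cesàro mean and come with no rate. Disjointness of bands is sufficient but is not claimed to be necessary. Nor do we claim that the band widths are optimal, or that generic interventions separate the bands. An intervention that leaves the eventual dynamics unchanged leaves the exponents unchanged, and then only the covariance bound is generally available.

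Assumption 1 can be hard to verify for a given nonlinear model. We have not verified it for the three-level fishery of Zane et al. (2025). It excludes period maps that lose rank on a set of positive volume, and it does not cover continuing external noise shared by the worlds.

## 8 Conclusion

Under assumption 1, long-run dependence between parallel worlds can pass only through their zero-entropy factors or through overlapping Lyapunov bands. When both routes are closed, the long-run probabilities of causation follow from frequencies measured in one world at a time.

## A Supplementary Definitions and Standard Facts

Write $h_\mu$ for the entropy of the equilibrium and $I$ for mutual information. Put $\Lambda(\gamma)=\sum_{\chi_j>\gamma}\chi_j$, counting multiplicities. For a countable partition $a$ of orbit space, let $a_k=a(\sigma^k\omega)$ and $a_j^k=(a_j,\dots,a_k)$.

We also use the *stationary case*, in which $\omega\sim\hat\mu$ and $\xi=x_0$. There $\xi$ need not have a density. Arguments applied to that case will not use one.

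### A.1 Entropy and Conditioning

Conditioning on an event of positive probability preserves slowness. Conversely, a sequence is slow if it is slow conditionally on events of probability arbitrarily close to one, and the same holds for fastness. In proving theorem 2 we may therefore assume that the law of $\omega$ is at most $C\hat\mu$.

The following facts hold uniformly over such laws, for any partition $a$ of finite entropy.

**(E1)** For functions of the orbit,
$$H(A\mid\mathcal C)\le C\,H_{\hat\mu}(A\mid\mathcal C),\qquad I(A;\mathcal D\mid\mathcal C)\le C\big(I_{\hat\mu}(A;\mathcal D\mid\mathcal C)+\log2\big).$$
Indeed, the law is $\hat\mu$ conditioned on an event of probability $1/C$ in an extended space. Conditioning on its indicator cannot raise entropy, and raises information by at most $\log2$.

**(E2)** For every event $B$, uniformly in $B$ and $k$,
$$\mathbb P(B)\,H(a_{k+1}^{k+L}\mid B)\le Lh_\mu\mathbb P(B)+o(L).$$
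By Gibbs' inequality, the left side is at most $\mathbb E[-\mathbb 1_B\log\hat\mu(a_{k+1}^{k+L})]$. Now apply the $L^1$ Shannon–McMillan theorem.

**(E3)** Suppose each $x_k$, $0\le k\le N$, has a $\mathcal C_N$-measurable estimate, and the expected error, truncated at one, tends to zero on average over $k$. Then $H(a_0^N\mid\mathcal C_N)=o(N)$.

To see this, use (E1) to choose $R,p$ so that $a_k$ has small entropy given the cubes $Q_R(x_j)$, $|j-k|\le p$. Their faces are null (appendix A.2). By Fano's inequality, their entropy given $\mathcal C_N$ tends to zero on average.

### A.2 The Grid

Under a uniformly random translation of the grid, the $\mu$-mass within $2^{-j}j^{-2}$ of the level-$j$ faces has expectation at most $2d/j^2$. Fix a translation for which, in every world, these masses are summable and all faces are null. By Borel–Cantelli, for $0<\gamma<\gamma'$ and almost every $\omega$ there is $\kappa(\omega)>0$ with
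$$\operatorname{dist}\big(x_{-k},\partial Q_{\gamma k}(x_{-k})\big)\ge\kappa(\omega)e^{-\gamma'k}\qquad(k\ge0).\tag{1}$$

### A.3 Charts and Cones

We use the Oseledets–Pesin reduction theorem and the tempering lemma (Katok & Mendoza, 1995, §S.2) in the following form. For $0<\varepsilon<1/4$, on an invariant set of full measure, there are a measurable invariant splitting $\mathbb R^d=\bigoplus_\chi E_\chi(\omega)$, measurable inner products $|\cdot|_\omega$ making it orthogonal, and a measurable function $\ell\ge1$, such that
$$e^{\chi-\varepsilon}|v|_\omega\le|DT(x_0)v|_{\sigma\omega}\le e^{\chi+\varepsilon}|v|_\omega\qquad(v\in E_\chi),$$
$$\ell^{-1}|v|\le|v|_\omega\le\ell|v|,\qquad \ell(\sigma^{\pm1}\omega)\le e^\varepsilon\ell(\omega),\qquad \ell(\omega)\ge1/r(x_0).$$
Condition (A2) supplies the required integrability.

The *chart* $U(\omega)$ is the open Euclidean ball about $x_0$ of radius $\frac\varepsilon2\ell(\omega)^{-3}$. In the adapted norms, it has diameter at most one, and $DT$ differs on it from $DT(x_0)$ by at most $\varepsilon$. Hence the difference of two orbits lying in the charts $U(\sigma^k\omega)$ obeys
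$$v_{k+1}=(DT(x_k)+R_k)v_k,\qquad\|R_k\|\le\varepsilon.\tag{2}$$

Let $J=[\gamma_1,\gamma_2]\subset(0,\infty)$ contain no exponent. Choose an exponent-free interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ containing $J$ in its interior. Let $E^+$ and $E^-$ be the sums of the spaces with exponents above and below $J$. Put $\|v\|=\max(|v^+|_\omega,|v^-|_\omega)$. The *cone* is the set where $|v^+|_\omega\ge|v^-|_\omega$.

Call $\varepsilon$ *small for $J$* if:

- $3\varepsilon<\min(c,\gamma_1)$, $\gamma_-+\varepsilon<\gamma_1$, and $\gamma_2<\gamma_+-\varepsilon$;
- $e^{\chi-\varepsilon}-2\varepsilon\ge e^{\gamma_+}$ for exponents above $J$;
- $e^{\chi+\varepsilon}+2\varepsilon\le e^{\gamma_-}$ for exponents below $J$.

Then (2) gives $|v^-_{k+1}|\le e^{\gamma_-}\|v_k\|$ always, and $|v^+_{k+1}|\ge e^{\gamma_+}\|v_k\|$ when $v_k$ is in the cone. So the cone is forward invariant. If $v_k$ is outside it, so were all its predecessors. For orbits in the charts from time $m$ to time $n$, these two cases give
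$$\|v_k\|\le\max\big(e^{\gamma_-(k-m)}\|v_m\|,\ e^{-\gamma_+(n-k)}\|v_n\|\big).\tag{3}$$

Letting $m\to-\infty$ in the first case gives a further fact.

**(Cone property)** If two orbits lie in the charts at all times up to $n$, and $|v_{-k}|=O(e^{-\gamma_1k})$, then $v_k$ is in the cone for every $k\le n$.

### A.4 Tracking Nearby Initial States

For each $\delta>0$, there is almost surely a finite $C_1$ such that, for every $j$ and every $\xi'$ with $|\xi'-\xi|\le C_1^{-1}e^{-(\chi^*+\delta)j}$,
$$|T^k\xi'-X_k|\le C_1e^{(\chi^*+\delta)k}|\xi'-\xi|\qquad(k\le j).\tag{4}$$

Take $6\varepsilon<\min(\delta,c)$. From some time $k_0$ onward, $X_k$ lies within half a chart radius of $x_k$. By (A1), each $X_k$ has a density and $T^{k_0}$ is almost surely a local diffeomorphism at $\xi$. In the stationary case take $k_0=0$. After time $k_0$, (2) increases adapted distances by at most $e^{\chi^*+2\varepsilon}$ per step, while chart radii shrink by at most $e^{-3\varepsilon}$. Induction proves (4).

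Applying (4) to the center of $Q_{(\chi^*+1)N}(x_0)$ and using (E3) shows that $h_\mu\le d(\chi^*+1)<\infty$.

## B Proof of Theorem 1 and Corollary 1

*Proof of theorem 1.* Realize all the orbits $\omega^i$ on one probability space with $\xi$. By (A3) and almost everywhere continuity, $\mathbb E|f^i(X^i_n)-f^i(x^i_n)|\to0$. Expand each $f^i(x_n^i)$ into its finitely many bounded components.

Consider a nonzero term of the product other than $\prod_i\bar Y^i_n$. Suppose the bands appearing in it are pairwise disjoint, and let $I_\chi$ be the rightmost. Choose $\alpha<\chi$ above all the other bands and in the exponent-free interval just below $\chi$.

By theorem 2(F), the component with band $I_\chi$ is $\alpha$-fast. Every other factor is a uniform limit of $\alpha$-slow sequences. For a component with positive exponent this follows from (S) and lemma 1. For a Pinsker component it follows from zero entropy and appendix A.1. Products of slow sequences are slow, so the expectation of the term is $\simeq0$. This proves (i).

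For (ii), only the terms with overlapping bands remain. Cauchy–Schwarz bounds the Cesàro mean of the absolute expectation of each by the product of two root mean squares. By the ergodic theorem, these converge to the stated norms. ∎

*Proof of corollary 1.* Under the K-property, $\bar Y_n^i=p_i$. Theorem 1, applied to each world and to the pair, gives $\mathbb EY_n^i\simeq p_i$ and $\mathbb EY_n^0Y_n^1\simeq p_0p_1$. This yields (i).

For (ii), average the laws of the first $N$ shifts of the process $(\bar Y^0,\bar Y^1)$. Every weak limit is a stationary coupling of factors of the two Pinsker systems, and hence is a product. So the averages of $\mathbb E\bar Y^0_n\bar Y^1_n$ tend to $p_0p_1$. Apply theorem 1. ∎

## C Proof that Lyapunov Factors Change Only at Exponents

*Proof of lemma 1.* Invariance and monotonicity follow from the definition.

**Constancy.** Let $[\alpha,\beta]$ contain no exponent, and take $\varepsilon$ small for it. Suppose $\omega$ is typical and $\omega'$ lies in the same atom of some $\mathcal P_n^\alpha$. Then $|x'_{-k}-x_{-k}|=O(e^{-\alpha k})$, so $\omega'$ lies in the charts of $\omega$ at all sufficiently negative times. The cone property improves the bound to $O(e^{-(\gamma_+-\varepsilon)k})$.

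By (1), the two orbits share the cube $Q_{\beta k}$ at time $-k$ for all $k$ beyond some $k_1$. They therefore share an atom of $\mathcal P^\beta_{-k_1}$.

Every set in $\mathcal B_\beta$ has a version belonging to all the $\mathcal P^\beta_n$ exactly. On a Borel set of full measure, that version is thus a union of atoms of each $\mathcal P^\alpha_n$. Blackwell's theorem says that a Borel union of atoms of a countably generated sub-$\sigma$-algebra of a standard Borel space belongs to that sub-$\sigma$-algebra. Hence $\mathcal B_\beta=\mathcal B_\alpha$.

**The highest interval.** Here the cone is $\{0\}$. Orbits in one atom coincide in the remote past, and so at all times. Thus $\mathcal B_\alpha$ is the full $\sigma$-algebra.

**The lowest interval.** This part uses appendix D, which relies only on the preceding parts. Let $z$ be finite-valued and measurable for the lowest factor $\mathcal B$. By lemma 3,
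$$H_{\hat\mu}(z_0^N)\le d\alpha N+o(N)$$
for arbitrarily small $\alpha$. So $\mathcal B\subset\Pi$.

Conversely, let $f$ be bounded and $\Pi$-measurable, and put $g=f-\mathbb E_{\hat\mu}[f\mid\mathcal B]$. The sequence $g(\sigma^n\omega)$ is a uniform limit of slow sequences, and it is fast by (F). Hence $\mathbb E g(\sigma^n\omega)^2\simeq0$. The ergodic theorem gives $g=0$. ∎

## D Proof of Theorem 2

### D.1 Block Estimates

Fix $\alpha>0$ and $0<\eta<1/2$. Choose finitely many disjoint, compact, exponent-free intervals $J\subset[\alpha,\infty)$ such that
$$\{t\in(0,1]:\ \alpha/t\text{ lies in none of them}\}$$
has length less than $\eta$. Any prescribed exponent-free interval $[\alpha,\beta]$ can be included. Take $\varepsilon<\eta$ small for all of them.

**Normalization.** Choose $\ell_0$ so that $K=\{\ell\le\ell_0\}$ has measure close to one. Since $3\varepsilon<c$, there are a time $k_0$ and an event of probability at least $1-\eta$ on which, after restarting the clock at $k_0$,
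$$\omega\in K,\qquad|X_k-x_k|<\tfrac\varepsilon4\ell_0^{-3}e^{-3\varepsilon k}\quad(k\ge0).\tag{5}$$

We also require $\xi$ to lie in a compact set where its density is bounded and $T^{k_0}$ is a local diffeomorphism. There $Q_s(\xi)$ and $Q_s(X_{k_0})$ determine each other up to boundedly many choices, uniformly in $s$. Restarting therefore preserves slowness.

Condition on this event and rename $X_{k_0}$ as $\xi$. Now $\xi$ has a bounded density, and the law of $\omega$ is at most $2C\hat\mu$. In the stationary case, simply condition on $K$.

**Partition.** For $\omega\in K$ with first return time $\tau$ to $K$, put
$$\rho(\omega)=\tfrac\varepsilon4\ell_0^{-3}e^{-3\varepsilon\tau}\prod_{0\le k<\tau}r(x_k).$$
By Kac's formula and (A2), $\log\rho$ is integrable on $K$. Label $\omega\in K$ by $(s,Q_s(x_0))$, where $s=\lceil\log(\sqrt d/\rho)\rceil$, and give $K^c$ a single label. This partition has finite entropy because $s$ is integrable. Let $a$ be its join with any prescribed finite partition.

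Orbits with the same label at a visit to $K$ are within $\rho$ of each other. Each step multiplies their distance by at most $1/r(x_k)$, so they stay within half a chart radius until the next visit. With (5), this shows that two samples $(\xi,\omega)$ and $(\xi',\omega')$ with the same labels $a_0^n$ satisfy
$$X_k,\ X'_k\in U(\sigma^k\omega)\qquad(0\le k\le n).\tag{6}$$

**Blocks.** For multiples $k<N$ of a block length $L$, put $A_k=a_{k+1}^{k+L}$. Let $\mathcal G_k$ be generated by $Q_{\alpha N}(\xi)$ and $a_0^k$.

Call $k$ *regular* if $\alpha N/k$ lies in one of the chosen intervals $J=[\gamma_1,\gamma_2]$. For regular $k$ and a depth $m$, let
$$\Delta_k=\big(Q_{\gamma_2i}(x_{k-i})\big)_{0\le i\le m}.$$
There are at most $\eta N/L+O(1)$ irregular blocks. By (E2), every block has entropy at most $L(h_\mu+1)$ when $L$ is large.

**Lemma 2.** *For every sufficiently large $L$ there is $m$ such that the following hold for all large $N$, all regular $k$, and every random variable $W$:*

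*(a) $I(A_k;\Delta_k\mid\mathcal G_k,W)\le\eta L$.*

*(b) $H(A_k\mid\Delta_k)\le L\Lambda(\alpha N/k)+\eta L$.*

*(c) $H(A_k\mid\Delta_k,a_{k-m}^k)-H(A_k\mid\mathcal P_k^{\gamma_2},a_{-\infty}^k)\le\eta L$.*

*Proof.* Under $\hat\mu$, the left side of (c) is a conditional mutual information that tends to zero as $m\to\infty$. By (E1), it is at most $4C$ under the present law once $m$ is large. This proves (c).

The same argument bounds $H(A_k\mid\Delta_k)-H(A_k\mid\mathcal P^{\gamma_2}_k)$ by $4C$. Lemma 4, proved in appendix D.4, then gives (b).

For (a), use (1) with $\gamma=\gamma_2$ and $\gamma'=\gamma_+-\varepsilon$. Choose $\ell_1$ so that
$$\ell(\sigma^k\omega)\le\ell_1,\qquad\kappa(\sigma^k\omega)\ge1/\ell_1$$
except with probability $\eta/(2h_\mu+2)$. Take a sample satisfying these bounds, and another in the same atom of $(\mathcal G_k,Q_R(x_k))$. Their initial distance is at most $\sqrt d\,e^{-\gamma_1k}$. By (3), (5) and (6), for $0\le i\le m$,
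$$|x'_{k-i}-x_{k-i}|\le2\sqrt d\,\ell_1^2\,e^{-R-(\gamma_+-\varepsilon)i}+o(1),$$
where the error tends to zero uniformly as $k\to\infty$ with $m$ fixed.

Choose $R$ so that $2\sqrt d\,\ell_1^3e^{-R}<1$. This choice is independent of $L$ and $m$. Regular $k$ tend to infinity with $N$, so (1) shows that $\Delta_k$ is constant on the atom for large $N$.

Let $B$ be the union of the atoms on which $\Delta_k$ is not constant. Then $\mathbb P(B)\le\eta/(2h_\mu+2)$, and
$$I(A_k;\Delta_k\mid\mathcal G_k,W)\le H(Q_R(x_k))+\mathbb P(B)H(A_k\mid B).$$
By (E2), this is at most $\eta L$ for large $L$. ∎

### D.2 Proof of (S)

**Lemma 3.** *If $z$ is finite-valued and $\mathcal B_\alpha$-measurable, then $H_{\hat\mu}(z_0^N\mid Q_{\alpha N}(x_0))=o(N)$.*

*Proof.* Apply appendix D.1 in the stationary case, with $a$ refining $z$. Put $W=z_0^N$. Since $W$ is a function of $a_0^N$, the chain rule gives
$$H(W\mid Q_{\alpha N}(x_0))\le H(a_0)+\sum_kI(A_k;W\mid\mathcal G_k).$$

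For regular $k$, we have $\gamma_2k\ge\alpha N$ and $\gamma_2\ge\alpha$. Thus both $Q_{\alpha N}(x_0)$ and $W$ are $\mathcal P_k^{\gamma_2}$-measurable. Lemma 2(a) and (c) give
$$I(A_k;W\mid\mathcal G_k)\le I(A_k;\Delta_k\mid\mathcal G_k)+I(A_k;W\mid\mathcal G_k,\Delta_k)\le2\eta L .$$

Including irregular blocks, the total is at most $(h_\mu+3)\eta N+O(1)$. Removing the conditioning on $K$ costs $O(\eta N)+\log2$, with a constant depending only on $z$. Let $\eta\to0$. ∎

Now return to the setting of (S), with the law of $\omega$ at most $C\hat\mu$. The hypothesis on $\gamma$ lets us choose $t\in(0,1)$ and $\delta>0$ with
$$ct>\alpha(1-t),\qquad\gamma>(\chi^*+\delta)t+\alpha(1-t).$$
Put $j=\lceil tN\rceil$, and iterate $T$ from the center of $Q_{\gamma N}(\xi)$. By (4) and (A3), with probability tending to one, this estimates $x_j$ within $e^{-\alpha(N-j)}$. It also estimates $x_0,\dots,x_j$ with vanishing mean error.

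It follows, using (E3), that $z_0^j$ and $Q_{\alpha(N-j)}(x_j)$ have entropy $o(N)$ given $Q_{\gamma N}(\xi)$. Lemma 3 and (E1) give $H(z_j^N\mid Q_{\alpha(N-j)}(x_j))=o(N)$. Adding these bounds proves (S). ∎

### D.3 Proof of (F)

Let $Z$ be $\alpha$-slow, and assume $|f|,|Z_n|\le1$. Choose $\beta>\alpha$ with $[\alpha,\beta]$ free of exponents, and put $\lambda=\alpha/\beta$. By summing over geometric ranges, it suffices to prove
$$\frac1N\sum_{\lambda N\le n\le N}|\mathbb E f(\sigma^n\omega)Z_n|\to0.\tag{7}$$

**Approximation.** Fix $\delta>0$. Choose $R',p$ and a function $g$ of the cubes $b_j=Q_{R'}(x_j)$, $|j|\le p$, with $|g|\le1$ and $\|f-g\|_{L^1(\hat\mu)}\le\delta$. Since $\mathcal B_\beta=\mathcal B_\alpha$, reverse martingale convergence gives $q\ge0$ with
$$\big\|\mathbb E_{\hat\mu}[g\mid\mathcal P^\beta_{-q}]\big\|_{L^1(\hat\mu)}\le2\delta .$$

Fix an integer $w>\max(p,\,q+R'/\beta)$. Only now choose $\eta$. Apply appendix D.1 with $[\alpha,\beta]$ among the intervals and with $a$ refining $Q_{R'}(x_0)$. Put $W=(Z_0,\dots,Z_N)$.

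**A lower bound on entropy.** Fix an atom of $a_0^N$ and a sample orbit $\omega$ from it. Let $\Gamma$ be the open set of initial states whose orbits lie in the charts of $\omega$ through time $N$. By (6), $\xi\in\Gamma$ on this atom.

Use the splitting for $[\alpha,\beta]$, and slice $\Gamma$ by planes parallel to $E^+(\omega)$. Differences within a slice lie in the cone. Therefore $T^N$, followed by projection onto $E^+(\sigma^N\omega)$, is injective on each slice. Its image has adapted diameter at most one.

Tangent vectors also obey (2). At each step, the tangent plane is thus a graph of slope at most one over $E^+$. The induced map on $E^+$ differs from the expanding map $DT(x_k)|_{E^+}$ by at most $2\varepsilon$. Its determinant has absolute value at least
$$e^{\Lambda(\alpha)-d\varepsilon}(1-2\varepsilon)^d\ge e^{\Lambda(\alpha)-5d\varepsilon}.$$

Each slice consequently has volume $O(e^{-N(\Lambda(\alpha)-5d\varepsilon)})$. By Fubini and the bounded density of $\xi$, each atom of $(Q_{\alpha N}(\xi),a_0^N)$ has probability
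$$O\big(e^{-N(\Lambda(\alpha)+\alpha\dim E^--5d\varepsilon)}\big).$$
The constants are uniform because $\omega\in K$. We also have $H(Q_{\alpha N}(\xi))\le d\alpha N+O(1)$, and $Z$ is slow. Hence
$$H(a_0^N\mid Q_{\alpha N}(\xi),W)\ge N\sum_j(\chi_j-\alpha)^+-5d\eta N-o(N).\tag{8}$$

**A matching upper bound.** For regular $k$, lemma 2(a) and (b) give
$$H(A_k\mid\mathcal G_k,W)\le H(A_k\mid\Delta_k,W)+\eta L\le L\Lambda(\alpha N/k)+2\eta L-I(A_k;W\mid\Delta_k).$$
Sum over all blocks, using
$$\int_0^1\Lambda(\alpha/t)\,dt=\sum_j(\chi_j-\alpha)^+ .$$
The main term equals that in (8). With $C_2=5d+h_\mu+3$, we conclude that
$$\sum_{k\text{ regular}}I(A_k;W\mid\Delta_k)\le C_2\eta N+o(N).\tag{9}$$

**Decorrelation.** Every block with $\lambda N\le k<N$ is regular, with $\gamma_2=\beta$. Within it, let $\mathcal D_j$ be generated by $\Delta_k$ and $b_{k+1},\dots,b_j$.

Take $n\le N$ with $k+w\le n\le k+L-w$. Then $g_n=g(\sigma^n\omega)$ is $\mathcal D_{n+w}$-measurable, and $\mathcal D_{n-w}\subset\mathcal P^\beta_{n-q}$. Pinsker's inequality gives
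$$|\mathbb Eg_nZ_n|\le\mathbb E\big|\mathbb E[g_n\mid\mathcal P^\beta_{n-q}]\big|+\sqrt{2I(W;\mathcal D_{n+w}\mid\mathcal D_{n-w})}.$$

Let $\pi\le2C$ be the density of the law of $\omega$ with respect to $\hat\mu$. The first term on the right is at most
$$4C\delta+\big\|\pi-\mathbb E_{\hat\mu}[\pi\mid\mathcal P^\beta_{n-q}]\big\|_{L^1(\hat\mu)}=4C\delta+o(1),$$
because $\mathcal P_n^\beta$ increases to the full $\sigma$-algebra. By the chain rule, the informations in the second term sum over the block to at most $2w\,I(A_k;W\mid\Delta_k)$.

Apply (9) and Cauchy–Schwarz. Replace $g$ by $f$, account for the block ends, and remove the conditioning of appendix D.1. The upper limit in (7) is at most
$$6C\delta+2\sqrt{wC_2\eta}+2w/L+\eta .$$
Let $L\to\infty$, then $\eta\to0$, then $\delta\to0$. ∎

### D.4 Intermediate Result for Lemma 2

**Lemma 4.** *Let $\beta>0$ not be an exponent, and let $a$ have finite entropy. Uniformly over orbit laws bounded by a fixed multiple of $\hat\mu$,*
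$$H(a_1^L\mid\mathcal P_0^\beta)\le L\Lambda(\beta)+o(L).$$

*Proof.* Fix a large integer $q$. Take a new $\varepsilon$, small for $\{\beta\}$ and much smaller than $1/q$. Put
$$t=\lceil L/q\rceil,\qquad s=(2\chi^*+2)t,\qquad n=\lceil s/\beta\rceil .$$
The event $G=\{\ell(\omega)\le e^{\varepsilon L}\}$ has probability tending uniformly to one. On $G$, the function $\ell$ is $e^{O(\varepsilon L)}$ at times $0,\dots,qt$.

For $0\le j<q$, consider an atom generated by $\mathcal P_n^\beta$ and the cubes $Q_s(x_{it})$, $0\le i\le j$. Suppose it contains a reference orbit $\omega\in G$.

Every orbit in the atom is within $\sqrt d\,e^{-s-\beta k}$ of $\omega$ at time $-k$. By (2), applied inductively from each time $it$, it is within $e^{-s+\chi^*t+O(\varepsilon L)}\le e^{-t}$ at times $0,\dots,(j+1)t$. All these orbits therefore lie in the charts of $\omega$ up to time $(j+1)t$. By the cone property, their pairwise differences lie in the cone.

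Between times $jt$ and $(j+1)t$, Taylor's formula bounds the accumulated error of linearizing along $\omega$ by
$$e^{-2s+2\chi^*t+O(\varepsilon L)}\le e^{-s}.$$
The linear map expands $E^+$ and has determinant at most $e^{t(\Lambda(\beta)+d\varepsilon)}$ there. So the $E^+$ components of the endpoints are covered by $e^{t\Lambda(\beta)+O(\varepsilon L)}$ balls of radius $e^{-s}$.

Since pairwise differences lie in the cone, the $E^+$ component determines the endpoint to the same adapted precision. Thus $Q_s(x_{(j+1)t})$ takes at most $e^{t\Lambda(\beta)+O(\varepsilon L)}$ values on the atom.

Atoms that miss $G$ contribute $o(L)$ to the entropy. Summing over $j$ gives
$$H\big(Q_s(x_t),\dots,Q_s(x_{qt})\mid\mathcal P_n^\beta\big)\le L\Lambda(\beta)+O(q\varepsilon L)+o(L).$$
On $G$, these cubes together with $\mathcal P_n^\beta$ locate $x_0,\dots,x_L$ within $2e^{-t}$. By (E3), the same bound holds for $H(a_1^L\mid\mathcal P_n^\beta)$.

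Replacing $a_1^L$ by $a_{n+1}^{n+L}$ costs $O(n)=O(L/q)$, by (E1). The class of laws is shift-invariant, so this also bounds $H(a_1^L\mid\mathcal P_0^\beta)$. Let $\varepsilon\to0$ and then $q\to\infty$. ∎

## E Proofs for the Examples

### E.1 Proof of Proposition 1

For $m\in\{5,6\}$, let $\psi_m(x)=\lfloor m^2x\rfloor/m^2$. Choose a function $g_m$ that vanishes for $w\le0$, is smooth for $w>0$, equals one on $[1/2,3/4]$, and satisfies $g_m(w/2)=g_m(w)/m$. It is $C^2$ at zero because $m>4$.

On $[0,1)^2\times(-1,1)$, with the first two coordinates taken modulo one, define
$$T_0(x,y,w)=\big(36x,\ 5(y+g_5(w)\psi_5(x)),\ w/2\big),$$
$$T_1(x,y,w)=\big(6(x+g_6(w)\psi_6(y)),\ 25y,\ w/2\big).$$
These are period maps of systems with clock-triggered jumps and finitely many guards. Let $\xi$ be uniform on $[0,1)^2\times[1/2,3/4]$.

Both worlds preserve Lebesgue measure on $\{w=0\}$, where they are expanding toral maps and have the K-property. Their positive exponents are $\{\log5,\log36\}$ and $\{\log6,\log25\}$. Condition (A1) is immediate. On $\{w=0\}$, the radius $r$ is at least a constant times the distance to finitely many lines, which gives (A2).

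In world 0 we have $x_j=36^jx$ and
$$y_n=5^ny+\sum_{j<n}5^{\,n-2j}\psi_5(x_j)\pmod1 .$$
Put $\tilde y=y+\sum_{j\ge0}5^{-2j}\psi_5(x_j)$ modulo one. Then $(x,\tilde y)$ is uniform, and $y_n=5^n\tilde y+O(5^{-n})$ modulo one. By Borel–Cantelli, wrap-around affects this estimate only finitely often. So (A3) holds with $c=\log2$. The same argument applies in world 1.

Now take $n=2k\ge2$. The terms with $j<k$ in the sum are integers. The term $j=k$ lies in $(x_k-1/25,x_k]$, and the later terms add between $0$ and $1/25$. Hence $y_n$ in world 0 is within $1/25$, modulo one, of the uniform variable
$$V_n=6^nx+5^ny\pmod1 .$$
Likewise, $x_n$ in world 1 is within $1/36$ of $V_n$.

The outcomes $\mathbb 1\{y_n<1/2\}$ in world 0 and $\mathbb 1\{x_n<1/2\}$ in world 1 therefore agree with probability at least $1-4/25-4/36>0.72$ at every even time $n\ge2$. The conclusion of theorem 1(i) would make this probability $\simeq1/2$. ∎

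### E.2 Proof of Proposition 2

View densities as functions on the torus, and let $\operatorname{Var}g$ be the total variation of the gradient of $g$. The transfer operator $\mathcal L_u$ restricts $g$ to the two boxes $D$ and $D^c$, pushes each part forward linearly, and periodizes.

By the trace inequality, each restriction, extended by zero, has variation at most $C_d(\operatorname{Var}g+\|g\|_1)$. A linear push-forward multiplies variation by at most the norm of the inverse matrix. Periodization does not increase it. Hence, for $0\le u\le1$,
$$\operatorname{Var}(\mathcal L_ug)\le C'_d\,\|e^{-M}\|\,(\operatorname{Var}g+\|g\|_1).$$

By the Poincaré inequality, $s_d$ can be chosen so that $\mathcal L_u$ at least halves the variation of mean-zero functions. Then $\mathcal L_u^n1$ converges to a density $\rho_u$ of bounded variation, at a rate uniform in $u$. By approximation, $\mathcal L_u^ng\to\rho_u$ in $L^1$ for every density $g$. Thus $\mu_u=\rho_u\,dx$ is the unique absolutely continuous invariant probability. It is exact, so it has the K-property (Rokhlin, 1961).

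The radius $r$ is at least a constant times the distance to finitely many hyperplanes, and $\rho_u\in L^p$ for some $p>1$. This gives (A1) and, by Hölder's inequality, (A2). Since $\mathbb P(\rho_u(X_n)>0)\to1$, example 1 gives (A3) with $c=\infty$.As $u\to0$, the operators $\mathcal L_u$ converge strongly in $L^1$ to $\mathcal L_0$. The uniform rate of convergence of $\mathcal L_u^n1$ then gives $\rho_u\to\rho_0$ in $L^1$. If $\mu_0(D)>0$, it follows that $\mu_u(D)>0$ for small $u$.

Finally, $DT_u=e^{-u\mathbb 1_D}e^M$. By the ergodic theorem, the exponents are
$$\operatorname{Re}\lambda_j(M)-u\,\mu_u(D),$$
where $\lambda_j(M)$ are the eigenvalues of $M$. For small $u>0$, the common shift is positive and less than every gap between distinct real parts. The two spectra are therefore disjoint. ∎
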